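# A short proof of the Kohler–Mehnert error bound for least squares neural network regression estimates with measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression estimation is studied for data whose independent variables are disturbed by measurement errors, which may be dependent and biased. Kohler and Mehnert bounded the expected $L_2$ error of least squares neural network estimates computed from such data. A short, self-contained proof of their bound is given. It applies one elementary lemma twice, to the learning sample and to the testing sample. No truncated regression problem is introduced, and no result from empirical process theory is quoted. The argument also lowers the factor $\log(n)^5$ to $\log(n)^3$ and needs only a sub-exponential response.

*AMS classification:* Primary 62G08; secondary 92B20.

*Key words and phrases:* $L_2$ error, least squares, measurement error, neural networks, splitting of the sample, symmetrization.

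## 1 Introduction

Consider a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$ with $\mathbf EY^2<\infty$, and independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of it. The object to be estimated is the regression function $m(x)=\mathbf E\{Y|X=x\}$. Predicting $Y$ by $f(X)$ in place of $m(X)$ raises the mean squared error by

$$\mathbf E|f(X)-Y|^2-\mathbf E|m(X)-Y|^2=\int|f(x)-m(x)|^2\,\mathbf P_X(dx),\tag{1}$$

which is called the $L_2$ error of $f$.

Suppose that the statistician sees only

$$\bar{\mathcal D}_n=\{(\bar X_1,Y_1),\dots,(\bar X_n,Y_n)\},$$

where $\bar X_i$ is an inexact measurement of $X_i$ and may depend on $n$. Classical work on this problem, such as Fan and Truong (1993), relies on a probabilistic model for the errors. Kohler and Mehnert (2009) use no such model. In their bound for least squares neural network estimates, the errors appear only through

$$\Delta_n=\mathbf E\Big\{\frac1n\sum_{i=1}^n\|X_i-\bar X_i\|_2\Big\}.$$

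Their proof passes to a second regression problem with truncated response. It treats the choice of the number of neurons and the fitting of the weights separately, by error decompositions with eight and nine terms. The stochastic terms are then bounded by three ingredients from Györfi et al. (2002): the proof of Theorem 7.1, the uniform deviation inequality in Theorem 11.4, and the covering number bound in Lemma 16.6.

We know of no other proof of this theorem, although later techniques could replace parts of it. Oracle inequalities for approximate least squares estimates are given in Schmidt-Hieber (2020) and Li et al. (2026, Proposition 5.3). They work with the supremum norm on a cube. Here $X$ may be unbounded, and the networks have no finite covering numbers in the supremum norm.

The closest method is the offset symmetrization of Liang, Rakhlin and Sridharan (2015); see also Zhivotovskiy and Hanneke (2016) and Duan et al. (2023). The bound in expectation of Liang, Rakhlin and Sridharan (their Theorem 3) assumes bounded noise. Its proof separates a quadratic process from a multiplier process and uses a contraction argument for each. On this route one would still have to add a treatment of unbounded responses and a covering number bound.

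In this article we avoid those steps by means of three observations.

1. Three times the excess loss minus the squared distance to $m$ can be symmetrized in one piece, with its own square as offset. No splitting or contraction is needed, and large responses contribute only two moments of $(|Y|-B)_+$ for a level $B$.
2. Rounding a network perturbs the empirical risk just as measurement errors do, so one inequality handles both. Rounded networks can be counted directly, which replaces covering numbers.
3. The resulting lemma applies both to fitting the weights and to choosing the number of neurons.

The underlying devices are known. Symmetrization with a negative quadratic term, and the exponential moment bound for a finite set, are from Liang, Rakhlin and Sridharan (2015, Theorem 3 and Lemma 5). Compare also Zhivotovskiy and Hanneke (2016, Lemma 5) and the self-normalized inequality of de la Peña (1999). Rounding function values is a standard tool (Anthony and Bartlett (1999), Chapter 12), and the recursion which counts the cells cut out by hyperplanes is classical (cf. Cover (1965)). The use of Lipschitz continuity to pass from $\bar X_i$ to $X_i$ is due to Kohler and Mehnert. Our contribution is the arrangement described in 1–3, and everything it needs is proved below.

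### 1.1 Notation

We write $\|x\|_2$ for the Euclidean norm, $\|f\|_\infty$ for the supremum norm on $\mathbb R^d$, and $z_+=\max\{z,0\}$. We abbreviate

$$\|f\|^2=\int|f(x)|^2\,\mathbf P_X(dx).$$

### 1.2 Outline

Section 2 recalls the estimate and Section 3 states the error bound. The proof occupies Section 4, apart from a counting argument in the appendix.

## 2 Definition of the estimates

Let $\sigma(s)=1/(1+e^{-s})$ and $\alpha_n,\beta_n>0$. By a *network with $k$ neurons* we mean a function

$$f(x)=w_0+\sum_{j=1}^kw_j\,\sigma(a_j^Tx+b_j),\qquad\max_{1\le j\le k}\|a_j\|_2\le\alpha_n,\quad\sum_{j=1}^k|w_j|\le\beta_n,\tag{2}$$

together with its weights $a_j\in\mathbb R^d$ and $b_j,w_j\in\mathbb R$. Because $0\le\sigma'\le1$, every network has Lipschitz constant at most $\alpha_n\beta_n$.

Kohler and Mehnert leave the intercept $w_0$ unrestricted in their definition of the class $\mathcal F_{k,n}$, but use $\|f\|_\infty\le\beta_n$ in their proof. We therefore cover both readings.

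- *Bounded intercept:* $\mathcal F_{k,n}$ consists of the networks (2) which satisfy a further restriction implying $|w_0|\le2\beta_n$, for instance $\sum_{j=0}^k|w_j|\le\beta_n$ or $\|f\|_\infty\le\beta_n$.
- *Free intercept:* $\mathcal F_{k,n}$ consists of all networks (2).

Let $n\ge2$, $n_l=\lceil n/2\rceil$, $n_t=n-n_l$ and $\mathcal P_n=\{1,\dots,n\}$. The first $n_l$ data points form the learning sample $\bar{\mathcal D}_{n_l}$ and the others form the testing sample. Define

$$m_{n_l,k}=\arg\min_{f\in\mathcal F_{k,n}}\sum_{i=1}^{n_l}|f(\bar X_i)-Y_i|^2\qquad(k\in\mathcal P_n),\tag{3}$$

$$\hat k=\arg\min_{k\in\mathcal P_n}\sum_{i=n_l+1}^n|m_{n_l,k}(\bar X_i)-Y_i|^2,\qquad m_n=m_{n_l,\hat k}.\tag{4}$$

As in Kohler and Mehnert (2009), the minimizers are assumed to exist. They may be chosen in any measurable way, those in (3) as functions of $\bar{\mathcal D}_{n_l}$.

## 3 Main results

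**Theorem 1** *Let $\beta_n=c_1\log(n)$ with $c_1>0$, and let $m_n$ be the estimate of Section 2, with bounded or free intercept. Suppose that $\bar{\mathcal D}_{n_l}$ is independent of $((X_i,Y_i))_{n_l<i\le n}$, that $\|m\|_\infty\le\beta_n$, and that*

$$K=\mathbf E\,e^{c_2|Y|}<\infty\tag{5}$$

*for some $c_2>0$. Then*

$$\mathbf E\|m_n-m\|^2\le c_3\,\alpha_n\log(n)^2\,\Delta_n+\min_{k\in\mathcal P_n}\Big(c_3\,\frac{k\log(n)^3}{n}+9\inf_{f\in\mathcal F_{k,n}}\|f-m\|^2\Big),$$

*where $c_3$ depends only on $d$, $c_1$, $c_2$ and $K$.*

**Remark 1.** This contains Theorem 1 of Kohler and Mehnert (2009). That theorem assumes $\mathbf Ee^{c_2Y^2}<\infty$, which implies (5) since $|Y|\le1+Y^2$. Its bound has $\log(n)^5$ in place of $\log(n)^3$ and an unspecified constant in place of $9$.

**Corollary 1** *In the situation of Theorem 1, let $n\ge3$, $\alpha_n=c_4n^{1/4}$ and $\Delta_n\le c_5n^{-3/4}$, and suppose that*

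$$\inf_{f\in\mathcal F_{k,n}}\|f-m\|^2\le c_6\Big(\frac1k+\frac{\log(n)^2}{\sqrt n}\Big)\qquad(k\in\mathcal P_n).\tag{6}$$

*Then $\mathbf E\|m_n-m\|^2\le c_7\log(n)^2/\sqrt n$, with $c_7$ independent of $n$.*

**Proof.** Take $k=\lceil\sqrt n/\log(n)\rceil$ in Theorem 1. $\square$

**Remark 2.** For large $n$, Kohler and Mehnert deduce (6) from Barron (1993) when $X$ is bounded and the Fourier transform of $m$ has a finite first absolute moment. The rate they obtain is $\log(n)^{5/2}/\sqrt n$.

## 4 Proofs

Fix $B>0$ and put $\tau(y)=(|y|-B)_+$. For $u,v\in[-B,B]$ and $y\in\mathbb R$ we have $|u+v-2y|\le4B+2\tau(y)$ and $|u-v|\le2B$. Hence

$$\big||u-y|^2-|v-y|^2\big|=|u-v|\,|u+v-2y|\le4B\big(|u-v|+\tau(y)\big).\tag{7}$$

The first lemma bounds the error of any estimate which fits the disturbed data at least as well as a fixed function.

**Lemma 1** *Let $\|m\|_\infty\le B$, let $I\subseteq\{1,\dots,n\}$ have $r\ge1$ elements, and let $\mathcal H$ be a set of functions $\mathbb R^d\to[-B,B]$ with Lipschitz constant at most $\Lambda$. Suppose that each $h\in\mathcal H$ is assigned a function $h^\circ:\mathbb R^d\to[-B,B]$ with $\|h-h^\circ\|_\infty\le\delta$, and that on any $2r$ points the functions $h^\circ$ produce at most $N$ different vectors of values. Let $f\in\mathcal H$ be fixed, and let $\hat f$ be any random element of $\mathcal H$ with*

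$$\sum_{i\in I}|\hat f(\bar X_i)-Y_i|^2\le\sum_{i\in I}|f(\bar X_i)-Y_i|^2.\tag{8}$$

*Then, with $D=\frac1r\sum_{i\in I}\big(\Lambda\|X_i-\bar X_i\|_2+\tau(Y_i)\big)$,*

$$\mathbf E\|\hat f-m\|^2\le3\|f-m\|^2+\frac{400B^2\log N}{r}+16B\delta+24B\,\mathbf ED+2\,\mathbf E\tau(Y)^2.$$

The quantities in the proof are understood to be measurable. For our two applications this is checked at the end of the appendix.

The second lemma supplies $h^\circ$ for networks. Its proof is in the appendix.

**Lemma 2** *Let $\mathcal H_k$ be the set of networks (2) with $\sum_{j=0}^k|w_j|\le B$. For every $r\le n$, it satisfies the assumptions on $\mathcal H$ in Lemma 1 with*

$$\Lambda=\alpha_n\beta_n,\qquad\delta=\frac{k+1+B}{n},\qquad N=(2nB+1)^{k+1}(2n^2)^{k(d+1)}.$$

**Proof of Lemma 1.** For $g\in\mathcal G=\{h^\circ:h\in\mathcal H\}$ and $z=(x,y)$ put

$$\ell_g(z)=|g(x)-y|^2-|m(x)-y|^2,\qquad q_g(z)=|g(x)-m(x)|^2,\qquad\varphi_g=3\ell_g-q_g.$$

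By (1), both $\ell_g(X,Y)$ and $q_g(X,Y)$ have expectation $\|g-m\|^2$. By (7) and $|g-m|\le2B$ we have $|\varphi_g(z)|\le14B\big(|g(x)-m(x)|+\tau(y)\big)$. With $\lambda=1/(400B^2)$ it follows that

$$\lambda\varphi_g(z)^2\le q_g(z)+\tau(y)^2.\tag{9}$$

Write $Z_i=(X_i,Y_i)$. Let $Z_i'=(X_i',Y_i')$, $i\in I$, be independent copies of $(X,Y)$, independent of everything else, and set

$$S=\max_{g\in\mathcal G}\sum_{i\in I}\Big(\varphi_g(Z_i')-\varphi_g(Z_i)-\lambda\varphi_g(Z_i')^2-\lambda\varphi_g(Z_i)^2\Big).$$

This is a function of the $Z_i$ and $Z_i'$ alone. Its distribution is therefore unchanged if each pair $Z_i,Z_i'$ is interchanged according to an independent fair coin. An interchange reverses the sign of $\varphi_g(Z_i')-\varphi_g(Z_i)$ and preserves the sum of the two squares.

Given the observations, the maximum runs over at most $N$ vectors of values. Bound the exponential of the maximum by the sum of the exponentials, and average over the coins. Each vector contributes a product of $r$ factors of the form

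$$\cosh(u-v)\,e^{-u^2-v^2}\le e^{(u-v)^2/2-u^2-v^2}\le1,$$

where $u=\lambda\varphi_g(Z_i')$ and $v=\lambda\varphi_g(Z_i)$. Thus $\mathbf Ee^{\lambda S}\le N$, and Jensen's inequality gives $\mathbf ES\le\log(N)/\lambda$.

On the other hand, the choice $g=\hat g:=\hat f^\circ$ and (9) give

$$S\ge\sum_{i\in I}\Big(3\ell_{\hat g}(Z_i')-2q_{\hat g}(Z_i')-3\ell_{\hat g}(Z_i)-\tau(Y_i')^2-\tau(Y_i)^2\Big).$$

Since $Z_i'$ is independent of $\hat g$, the first two terms together have expectation $\mathbf E\|\hat g-m\|^2$. Consequently

$$\mathbf E\|\hat g-m\|^2\le3\,\mathbf E\Big\{\frac1r\sum_{i\in I}\ell_{\hat g}(Z_i)\Big\}+\frac{400B^2\log N}{r}+2\,\mathbf E\tau(Y)^2.\tag{10}$$

In the average on the right, replace $\hat g(X_i)$ by $\hat f(\bar X_i)$ using (7), then by $f(\bar X_i)$ using (8), and then by $f(X_i)$ using (7) again. This yields

$$\frac1r\sum_{i\in I}\ell_{\hat g}(Z_i)\le\frac1r\sum_{i\in I}\big(|f(X_i)-Y_i|^2-|m(X_i)-Y_i|^2\big)+4B\delta+8BD.$$

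By (1), the last average has expectation $\|f-m\|^2$. Finally, (7) with $y=m(x)$ gives $\|\hat f-m\|^2\le\|\hat g-m\|^2+4B\delta$. Together with (10), these bounds prove the lemma. $\square$

**Proof of Theorem 1.** Below, $C$ denotes constants depending only on $d,c_1,c_2,K$. Put $t=\beta_n+\log(n)/c_2$ and $B=4t$, so that $B\le C\log(n)$. Since $z_+^p\le p!\,c_2^{-p}e^{c_2z}$ and $e^{-c_2t}\le1/n$, condition (5) gives

$$\mathbf E\tau(Y)^p\le\mathbf E(|Y|-t)_+^p\le C/n\qquad(p=1,2).\tag{11}$$

Note that $n_l,n_t\ge n/3$. Fix $k\in\mathcal P_n$ and $f\in\mathcal F_{k,n}$, and abbreviate

$$R=\alpha_n\log(n)^2\Delta_n+\frac{k\log(n)^3}{n}.$$

We have to show that $\mathbf E\|m_n-m\|^2\le9\|f-m\|^2+CR$.

*Bounded intercept.* Here $\mathcal F_{j,n}\subseteq\mathcal H_j$ for all $j$. Given $\bar{\mathcal D}_{n_l}$, the candidates $m_{n_l,1},\dots,m_{n_l,n}$ are fixed functions, and the $(X_i,Y_i)$ with $i>n_l$ are still independent copies of $(X,Y)$. Apply Lemma 1 conditionally to the testing sample, with $\mathcal H$ the set of candidates, $\Lambda=\alpha_n\beta_n$, $h^\circ=h$, $\delta=0$ and $N=n$. By (4), the estimate $m_n$ and the fixed function $m_{n_l,k}$ satisfy (8). Taking expectations and using (11), we obtain

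$$\mathbf E\|m_n-m\|^2\le3\,\mathbf E\|m_{n_l,k}-m\|^2+CR.\tag{12}$$

Next apply Lemma 1 to the learning sample with $\mathcal H=\mathcal H_k$. By (3), the estimate $m_{n_l,k}$ and the fixed function $f$ satisfy (8). Lemma 2 gives $\log N\le Ck\log(n)$ and $B\delta\le Ck\log(n)^2/n$. Hence

$$\mathbf E\|m_{n_l,k}-m\|^2\le3\|f-m\|^2+CR.\tag{13}$$

Inserting (13) in (12) proves the claim.

*Free intercept.* We may assume that the intercept of $f$ minimizes $\|f-m\|$ given the other weights. Then $\int f\,d\mathbf P_X=\int m\,d\mathbf P_X$, so $|w_0|\le2\beta_n$ and $f\in\mathcal H_k$.

Likewise, the residuals of $m_{n_l,j}$ on the learning sample have mean zero. Its intercept is therefore at most $M+\beta_n$ in absolute value, where $M=\frac1{n_l}\sum_{i\le n_l}|Y_i|$. So $m_{n_l,j}\in\mathcal H_j$ for all $j$ whenever $M\le2t$.

On the event $\{M>2t\}$, which depends only on $\bar{\mathcal D}_{n_l}$, replace all candidates and $m_n$ by $f$. Both instances of (8) then hold with equality on this event, so (12) and (13) are valid for the modified estimates. On the same event the original estimate satisfies $\|m_n-m\|_\infty\le M+3t\le5(M-t)$. By Jensen's inequality and (11), undoing the replacement adds at most

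$$25\,\mathbf E(M-t)_+^2\le25\,\mathbf E(|Y|-t)_+^2\le C/n$$

to the expected $L_2$ error. $\square$

## A Proof of Lemma 2

The members of $\mathcal H_k$ are bounded by $B$ and have Lipschitz constant at most $\alpha_n\beta_n$. Let $[s]$ denote $s$ rounded towards zero to a multiple of $1/n$. For $h\in\mathcal H_k$ with weights as in (2), put

$$h^\circ(x)=[w_0]+\sum_{j=1}^k[w_j]\,\big[\sigma(a_j^Tx+b_j)\big].$$

Then $|h^\circ|\le B$. Rounding the $w_j$ changes $h(x)$ by at most $(k+1)/n$, and rounding the values of $\sigma$ changes it by at most a further $B/n$. This gives $\delta$.

For the count, let $p(J,\nu)$ be the largest number of true/false patterns which $J$ affine inequalities $L_1\ge0,\dots,L_J\ge0$ can produce on $\mathbb R^\nu$. We claim that $p(J,\nu)\le(J+1)^\nu$. This is clear if $J=0$ or $\nu=0$. Each pattern of the first $J-1$ inequalities holds on a convex set. The last inequality can split this set only if $L_J$ is nonconstant and the set meets the hyperplane $\{L_J=0\}$. By induction,

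$$p(J,\nu)\le p(J-1,\nu)+p(J-1,\nu-1)\le J^\nu+J^{\nu-1}\le(J+1)^\nu.$$

Now fix $x_1,\dots,x_{2r}$. The values $[\sigma(a^Tx_i+b)]$ of one rounded neuron are determined by the pattern of the inequalities

$$a^Tx_i+b\ge\sigma^{-1}(l/n)\qquad(1\le i\le2r,\ 1\le l\le n-1).$$

These are fewer than $2n^2$ affine inequalities in $(a,b)\in\mathbb R^{d+1}$. So each of the $k$ rounded neurons produces at most $(2n^2)^{d+1}$ vectors of values. Each of the $k+1$ numbers $[w_j]$ takes at most $2nB+1$ values. Multiplying these counts gives $N$. $\square$

*Measurability.* In the proof of (12), $S$ is a maximum over a finite set of functions. In the proof of (13), it suffices to take the maximum over the countably many $h^\circ$ with rational $a_j,b_j$. Indeed, $s\mapsto[\sigma(s)]$ is a right-continuous step function. The values of $h^\circ$ at finitely many points are therefore unchanged if we first increase each $b_j$ slightly and then move $(a_j,b_j)$ to a sufficiently close rational point with $\|a_j\|_2\le\alpha_n$.

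## References

[1] Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, Cambridge.

[2] Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* **39**, pp. 930–945.

[3] Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers* **EC-14**, pp. 326–334.

[4] de la Peña, V. H. (1999). A general class of exponential inequalities for martingales and ratios. *Annals of Probability* **27**, pp. 537–564.

[5] Duan, C., Jiao, Y., Kang, L., Lu, X. and Yang, J. Z. (2023). Fast excess risk rates via offset Rademacher complexity. *Proceedings of the 40th International Conference on Machine Learning*, PMLR **202**, pp. 8697–8716.

[6] Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Annals of Statistics* **21**, pp. 1900–1925.

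[7] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York.

[8] Kohler, M. and Mehnert, J. (2009). Analysis of the rate of convergence of least squares neural network regression estimates in case of measurement errors. Preprint, Technische Universität Darmstadt, October 1, 2009.

[9] Li, B., Shen, Z., Yang, H. and Zhang, S. (2026). Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710.

[10] Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proceedings of the 28th Conference on Learning Theory*. arXiv:1502.06134.

[11] Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics* **48**, pp. 1875–1897.

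[12] Zhivotovskiy, N. and Hanneke, S. (2016). Localization of VC classes: beyond local Rademacher complexities. arXiv:1606.00922.
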